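# Localization of Errors in Nonlinear Dynamic Networks from One Sensor and One Probe

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network model disagrees with data, the cause may be an unknown external input or a wrongly specified equation, at any node. The spark criterion asks for at least $2k$ sensors to locate $k$ such errors. Without sparsity, classical inversion needs a sensor at every node.

We show that a nonlinear network needs only one sensor, provided one node receives a known rough probing signal, however small. For a generic model on a strongly connected graph, one output record determines the state and smooth unknown inputs at all nodes. If the graph is large and $(2k+1)$-connected, then $k$ equations at unknown positions may in addition be wrong by arbitrary smooth functions of time and state. Whenever the faulty system satisfies the classical accessibility and observability rank conditions, the record determines the Taylor series of all errors along the trajectory. Connectivity $2k$ does not suffice. We also treat Hill kinetics without a genericity assumption, and prove Hölder error bounds for these and for generic polynomial models.

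## 1 Introduction

This paper asks how many sensors are needed to find out where and how a model of a dynamic network is wrong. Kahl, Weber and Kschischo [1] represent faults and model errors as unknown inputs and assume that only $k$ nodes are affected. Their localization criterion is $2k<\operatorname{spark}\Gamma$, where $\Gamma$ is the gammoid of node-disjoint paths into the sensors. The sparsity assumption is forced by the rule that an invertible system has at least as many outputs as unknown inputs [2, 3]. Sparse inversion of linear systems is developed further in [4].

Three difficulties remain. A model can be disturbed at many more nodes than one can measure. A reconstructed error signal does not reveal whether its cause is exogenous or endogenous. And the error bounds of [1] cover only linear systems. We address all three through the known inputs, which [1] allows but does not use.

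Several earlier results are close. High-frequency injection creates an additional virtual measurement [5]. Known inputs also enter the rank tests for unknown input observability [6, 7], which decide local observability of one given system with prescribed unknown input channels. Joly [8] proved generic observability of networks from one cell when the model is exact. Unknown coupling functions have been studied with all nodes excited [9], and unknown functions at prescribed positions in [10]. To our knowledge, there is no earlier graphical criterion for the global reconstruction of more errors than sensors.

We prove the following.

1. For a generic model on any strongly connected graph, one probe and one sensor determine smooth exogenous errors at all $N$ nodes (Theorem 2).
2. In a large $(2k+1)$-connected network, they also determine $k$ arbitrary smooth endogenous errors, provided the faulty system is accessible and observable. In less connected networks such as lattices, the ambiguity is confined to a small set of nodes (Theorem 2). The threshold $2k+1$ is sharp (Theorem 3).
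3. For Hill kinetics with distinct thresholds, all errors that are polynomial in the state are determined, with no sparsity assumption (Theorem 4).
4. For these kinetics and for generic polynomial models, reconstruction is Hölder stable under bounded measurement noise (Theorem 5).

We borrow several ideas. Separating drift from input by roughness is an elementary relative of the deterministic Norris lemma [11]. The formal calculus of Lie derivatives goes back to Fliess [12]. Genericity is obtained by counting jets, as in [13], with polynomial perturbations, as in [14]. The proof of Theorem 4 combines saturation by Lie brackets [15] with a comparison of complex poles, as in [16]. The main new tool is Lemma 5, which limits how much an arbitrary faulty equation can conceal. All proofs are given in the Supplemental Text.

## 2 Background

### 2.1 Probed systems with exogenous and endogenous errors

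Throughout, $g$ is a strongly connected digraph without loops on $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. Put $P_j=\{j\}\cup\{i:i\to j\}$. A *model on $g$* is a smooth vector field $f$ on $\mathbb R^N$ whose component $f_j$ depends only on the $x_i$ with $i\in P_j$. We fix any two nodes $a,z$, possibly equal, and consider

$$
\dot x=f(x)+w(t,x)+u(t)e_a,\qquad y=x_z,\qquad t\in[0,T]. \tag{1}
$$

The model $f$, the input $u$ and the scalar output $y$ are known. The initial state and the error $w\in C^\infty(\mathbb R\times\mathbb R^N,\mathbb R^N)$ are unknown.

**Definition 1.** *A **probe** is a continuous function $u$ that is not $C^1$ on any open interval. An error is of **type $k$** if there is a set $S$ of at most $k$ nodes such that $w_j$ depends only on $t$ for $j\notin S$. An **explanation** of $y$ is a pair $(w,x)$ satisfying (1).*

Every node may thus receive an exogenous error. At the unknown nodes in $S$, the error may depend on all states. This covers wrong parameters, wrong rate laws, and missing or spurious edges.

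With one sensor, any two nodes are dependent in $\Gamma$. The spark is therefore $2$, and the criterion of [1] admits no nonzero error.

### 2.2 Minimality

An endogenous error can blind the sensor. If $w_z=-f_z$, the output says nothing about the other nodes. The classical rank conditions [17, 18] exclude this. Let

$$
F=\partial_t+\sum_j(f_j+w_j)\partial_j,\qquad G=\partial_a .
$$

A *word* $W$ is a composition of the operators $F$ and $G$, possibly empty.

**Definition 2.** *System (1) is **minimal** at $(t,x)$ if, at this point,*

- *(O) the $x$-gradients of the functions $Wx_z$ span $\mathbb R^N$, and*
- *(A) $G$ and the iterated Lie brackets of $F$ and $G$ span $\mathbb R^N$.*

These are the usual tests for observability and strong accessibility that one would apply if $w$ were known.

### 2.3 Connectivity and pockets

For $U\subseteq\mathcal N$, let $\partial U$ be the set of nodes outside $U$ that receive an edge from $U$. We adapt a notion from [19].

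**Definition 3.** *The graph is **$(m,\kappa)$-unbreakable** if every $U$ with $|\partial U|<\kappa$ satisfies $|U|\le m$ or $N-|U|-|\partial U|\le m$. Given $m$ and $k$, a **pocket** is a possibly empty set $D\not\ni z$ with $|D|\le m$ and $|\partial D|\le2k$.*

For $m=0$ and $N>\kappa$, unbreakability is strong $\kappa$-vertex-connectivity, and the only pocket is empty.

A large square lattice with edges in both directions is $((\kappa-1)^2,\kappa)$-unbreakable. Indeed, the rows and columns that miss $\partial U$ form a connected set containing all but at most $(\kappa-1)^2$ nodes.

## 3 Results

Both nonlinearity and roughness are needed. If $f(x)=Ax$, any smooth curve $\xi$ with $\xi_z=0$ can be added to the state by adding $\dot\xi-A\xi$ to an exogenous error. If $u$ is smooth, every smooth curve with the correct $z$-component is explained by an exogenous error.

### 3.1 Generic models

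We call a model *nondegenerate* if it satisfies the conditions of Definition 4 in the Supplemental Text. They concern only derivatives of $f$ of order at most $(N+2)^2$, and do not involve the errors or the probe. Polynomial models that also satisfy them at complex points are *strongly nondegenerate*.

**Theorem 1.** *Let $\mathcal P$ be the space of polynomial models on $g$ of degree at most $2(N+2)^2+1$. For every model $f^0$ on $g$, the model $f^0+p$ is nondegenerate for almost every $p\in\mathcal P$. All $p\in\mathcal P$ outside a proper algebraic subset are strongly nondegenerate.*

### 3.2 Error localization from one sensor

**Theorem 2.** *Let $f$ be nondegenerate and let $u$ be a probe. Let $(w,x)$ and $(\tilde w,\tilde x)$ be explanations of the same output, both with errors of type $k$.*

1. *If $k=0$, then $x=\tilde x$ and $w=\tilde w$ on $[0,T]$.*
2. *Let $k\ge1$, and let $g$ be $(m,\kappa)$-unbreakable with*
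$$
\kappa>2k,\qquad (1-2k/\kappa)\,N\ge5(m+\kappa). \tag{2}
$$
*Let $t$ lie in the closure of the set of times at which the first system is minimal along its trajectory. Then there is a pocket $D$ such that*
$$
x_i(t)=\tilde x_i(t)\ \ (i\notin D),\qquad w_j(t,x(t))=\tilde w_j(t,\tilde x(t))\ \ (j\notin D\cup\partial D).
$$
3. *If in addition $m=0$, then $x(t)=\tilde x(t)$, and $w$ and $\tilde w$ have the same Taylor series at $(t,x(t))$.*

The result is global. The errors can be large, the two trajectories need not be close, and the competing explanation need not be minimal.

Part 3 applies to every $(2k+1)$-connected graph with $N\ge5(2k+1)^2$, and to every $4k$-connected graph with $N\ge40k$. In a dense network, one sensor therefore locates a number of wrong equations proportional to $N$.

The Taylor series contains the derivatives $\partial w_j/\partial x_i$. The data thus determine which errors are endogenous along the trajectory and which states drive them. Among analytic errors of type $k$, they determine $w$ everywhere.

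On a large square lattice, part 2 confines the ambiguity in the state at each such time to at most $4k^2$ nodes, whatever the size of the lattice.

Minimality is typical for every shape of the error.

**Proposition 1.** *Let $f$ be nondegenerate, and fix $w$ and $u$. For almost every amplitude $\lambda\in\mathbb R$ and initial state, the system with error $\lambda w$ is minimal at almost every time along its trajectory.*

In this situation, parts 2 and 3 of Theorem 2 hold at all times.

### 3.3 Sharpness of the connectivity condition

**Theorem 3.** *Let $f$ be nondegenerate and $k\ge1$. Suppose that a node $i\ne z$ has at most $2k$ children, including a child $j$ with $a\notin P_j$. Then, for every probe and all sufficiently small $T$, some output has two minimal explanations of type $k$ with different states and different errors at $j$.*

Consider the ring with edges $i\to i+1,\dots,i+d$ modulo $N$. It is $d$-connected, because after deleting fewer than $d$ nodes one can still step from each remaining node to the next. For fixed $d$ and $k$ and large $N$, the conclusion of Theorem 2(3) therefore holds for all errors of type $k$ if and only if $d\ge2k+1$.

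### 3.4 Networks with Hill kinetics

For rational couplings, an explicit condition replaces genericity.

**Theorem 4.** *Let*
$$
f_j(x)=p_j(x)+\sum_{i\to j}h_{ji}(x_i),
$$
*with polynomials $p_j$ and rational functions $h_{ji}$. For each $i$, assume that the functions $h_{ji}$ on the edges leaving $i$ have nonempty, pairwise disjoint sets of complex poles. Allow errors at all nodes that are polynomial in $x$, of any degree, with smooth time-dependent coefficients. Then, for every probe, an output has at most one such explanation on $[0,T]$ whose trajectory avoids the poles.*

An activating or repressing Hill function with a positive integer exponent and threshold $\vartheta>0$ has its poles on the circle of radius $\vartheta$. It is enough that the edges leaving each node have different thresholds. Michaelis–Menten kinetics are included.

### 3.5 Error bounds under measurement noise

For $0<\alpha<1$, call $u$ *$\alpha$-rough* if its oscillation on every subinterval of length $h$ lies between two fixed positive multiples of $h^\alpha$. The Weierstrass function $\sum_{l\ge1}b^{-\alpha l}\sin(b^lt)$ with large $b$ is an example [20, Example 11.3].

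**Theorem 5.** *Let $u$ be $\alpha$-rough, and consider one of the following settings.*

- *Theorem 4 with a bound on the degree of the errors. Put $\mu=1$.*
- *Theorem 2(1) with a strongly nondegenerate model. Put $\mu=1$.*
- *Theorem 2(3) with a strongly nondegenerate model. Fix one $N\times N$ determinant from (O) and one from (A). Let $\mu(t)$ be their product along the first trajectory.*

*There are $r\in\mathbb N$ and $\gamma>0$ with the following property. For every compact set $Q$ free of poles and every $R>0$, there is a constant $C$ such that*
$$
|\mu(t)|\,\Big(|x(t)-\tilde x(t)|+|w(t,x(t))-\tilde w(t,\tilde x(t))|\Big)\le C\,\|y-\tilde y\|_\infty^{\gamma}
$$
*for all $t\in[0,T]$ and any two solutions in $Q$ whose errors belong to the stated class and have $C^r$ norm at most $R$ on $[0,T]\times Q$.*

If the noise is bounded by $\epsilon$, any admissible fit within tolerance $\epsilon$ thus recovers the state and the errors to order $\epsilon^\gamma$ wherever $\mu$ is bounded away from zero.

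## 4 Example: three errors in the Lorenz system

The mechanism can be followed by hand in

$$
\begin{aligned}
\dot x_1&=\sigma(x_2-x_1)+w_1(t),\\
\dot x_2&=\rho x_1-x_2-x_1x_3+w_2(t)+u(t),\\
\dot x_3&=x_1x_2-\beta x_3+w_3(t),
\end{aligned}
$$

with $\sigma\ne0$ and $y=x_3$. Let $y_W$ denote $Wx_3$ along the trajectory. Then $\dot y_W=y_{FW}+u\,y_{GW}$. Both coefficients are $C^1$ while $u$ is nowhere $C^1$, so this decomposition is unique. The data therefore determine every $y_W$. Direct calculation gives

$$
x_1=y_{GF},\qquad x_2=\frac{y_{GFF}-y_{FGF}+(1+\beta)y_{GF}}{\sigma},\qquad x_3=y .
$$

The differential equations now give all three errors from the one sensor.

## 5 Discussion

The rule that sensors must be at least as numerous as errors presumes that an error can imitate the effect of any known input. Smooth exogenous errors cannot imitate a rough probe. Endogenous errors inherit roughness through the state and can imitate part of its effect, but each of them can sustain only one cancellation at each stage of its propagation. Under probing, the connectivity of the network therefore takes over the role that the number of sensors plays in [1].

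The results have limits. Errors must be smooth functions of time and of the modelled states, so hidden states driven by the network are not covered. The exponent in Theorem 5 may be very small, and we give no efficient reconstruction algorithm. We also do not determine which pockets with more than one node are actually ambiguous. Finding the best trade-off between the number of sensors and the stability exponent is the natural next problem.

## References

1. D. Kahl, A. Weber, M. Kschischo. Localization of invariable sparse errors in dynamic systems. *IEEE Trans. Control Netw. Syst.* 8 (2021). arXiv:2105.04304.
2. L. M. Silverman. Inversion of multivariable linear systems. *IEEE Trans. Automat. Control* 14 (1969).
3. D. Kahl, P. Wendland, M. Neidhardt, A. Weber, M. Kschischo. Structural invertibility and optimal sensor node placement for error and input reconstruction in dynamic systems. *Phys. Rev. X* 9 (2019).
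4. K. Poe, E. Mallada, R. Vidal. Invertibility of discrete-time linear systems with sparse inputs. arXiv:2403.20294.
5. P. Combes, A. K. Jebai, F. Malrait, P. Martin, P. Rouchon. Adding virtual measurements by signal injection. arXiv:1510.00338.
6. A. Martinelli. Nonlinear unknown input observability and unknown input reconstruction: the general analytical solution. arXiv:2201.07610.
7. N. Martínez, A. F. Villaverde. Nonlinear observability algorithms with known and unknown inputs: analysis and implementation. arXiv:2006.00859.
8. R. Joly. Observation and inverse problems in coupled cell networks. *Nonlinearity* 25 (2012).
9. R. Vizuete, J. M. Hendrickx. Nonlinear network identifiability with full excitations. arXiv:2405.07636.
10. T. E. Loman, A. P. Browning, R. E. Baker. Structural functional identifiability and model discovery in differential equation models. arXiv:2606.30289.
11. M. Hairer, N. S. Pillai. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. *Ann. Probab.* 41 (2013).
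12. M. Fliess. Fonctionnelles causales non linéaires et indéterminées non commutatives. *Bull. Soc. Math. France* 109 (1981).
13. J.-P. Gauthier, I. Kupka. Observability for systems with more outputs than inputs and asymptotic observers. *Math. Z.* 223 (1996).
14. T. Sauer, J. A. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.* 65 (1991).
15. A. Agrachev, A. Sarychev. Navier–Stokes equations: controllability by means of low modes forcing. *J. Math. Fluid Mech.* 7 (2005).
16. C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10 (1994).
17. R. Hermann, A. J. Krener. Nonlinear controllability and observability. *IEEE Trans. Automat. Control* 22 (1977).
18. H. J. Sussmann, V. Jurdjevic. Controllability of nonlinear systems. *J. Differential Equations* 12 (1972).
19. M. Cygan, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, S. Saurabh. Minimum bisection is fixed-parameter tractable. *SIAM J. Comput.* 48 (2019).
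20. K. Falconer. *Fractal Geometry*, 2nd ed. Wiley, 2003.
21. S. Lang. Hilbert's Nullstellensatz in infinite-dimensional space. *Proc. Amer. Math. Soc.* 3 (1952).

---

# Supplemental Text

## S1 From one record to a differential field

### Splitting by the probe

For two systems with errors $w$ and $\tilde w$, we now write

$$
F=\partial_t+\sum_j\big(f_j(x)+w_j(t,x)\big)\partial_{x_j}+\sum_j\big(f_j(\tilde x)+\tilde w_j(t,\tilde x)\big)\partial_{\tilde x_j},\qquad G=\partial_{x_a}+\partial_{\tilde x_a}.
$$

**Lemma 1.** *If a smooth function $\psi(t,x,\tilde x)$ vanishes along a pair of solutions on an open interval, then so does $W\psi$ for every word $W$.*

*Proof.* Along the solutions, $F\psi+u\,G\psi=0$, and both $F\psi$ and $G\psi$ are $C^1$ functions of time. Near a time with $G\psi\ne0$, the function $u=-F\psi/G\psi$ would be $C^1$. Hence $G\psi=0$, and then $F\psi=0$. Induct on the length of $W$. ∎

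### The field $K$

Fix a base point $(t_0,\xi,\tilde\xi)$ and let $\mathcal O=\mathbb C[[t-t_0,x-\xi,\tilde x-\tilde\xi]]$. Replace all functions by their Taylor series, so that $F$ and $G$ act on $\mathcal O$. The constructions below also apply to arbitrary formal series $w,\tilde w$. If $f$ is polynomial or rational, they apply at complex base points away from the poles.

Write $[\varphi]_0$ for the constant term of $\varphi$, and put

$$
I=\{\varphi\in\mathcal O:[W\varphi]_0=0\text{ for every word }W\}.
$$

This is a proper ideal, stable under $F$ and $G$. If two outputs agree and the base point is $(t_0,x(t_0),\tilde x(t_0))$ with $0<t_0<T$, then Lemma 1 gives

$$
x_z-\tilde x_z\in I. \tag{S1}
$$

**Lemma 2.** *The ideal $I$ is prime.*

*Proof.* This is the usual proof that a shuffle algebra has no zero divisors. Let $\varphi,\psi\notin I$. Among the shortest words $V$ with $[V\varphi]_0\ne0$, take the lexicographically largest. Choose $W$ for $\psi$ in the same way, and let $U$ be the largest shuffle of $V$ and $W$.

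By the Leibniz rule, $[U(\varphi\psi)]_0$ is the sum of $[V'\varphi]_0[W'\psi]_0$ over all splittings of $U$ into complementary subwords. A nonzero summand has $|V'|=|V|$, $|W'|=|W|$, $V'\le V$ and $W'\le W$. If either inequality were strict, placing $V$ and $W$ in the positions of $V'$ and $W'$ would give a shuffle larger than $U$. The sum is therefore a positive multiple of $[V\varphi]_0[W\psi]_0\neq0$. ∎

Let $K$ be the fraction field of $\mathcal O/I$. We use the same symbol for a series and its class in $K$. Partial derivatives are always taken in $\mathcal O$ before passing to $K$. Series that agree in $K$ have the same constant term.

Let $\mathcal T$ be the $K$-vector space of derivations $X$ of $K$ satisfying

$$
X\varphi=\sum_i\frac{\partial\varphi}{\partial x_i}Xx_i+\sum_i\frac{\partial\varphi}{\partial\tilde x_i}X\tilde x_i\qquad(\varphi\in\mathcal O). \tag{S2}
$$

We identify $X$ with the vector $(Xx,X\tilde x)\in K^{2N}$. The space $\mathcal T$ contains $G$ and annihilates every series in $t$ alone. By symmetry of second derivatives, it is closed under Lie brackets and under $X\mapsto[F,X]$.

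**Lemma 3.** *Suppose that $x=\tilde x$ in $K$ and that $(e_i,e_i)\in\mathcal T$ for all $i$. Then $\xi=\tilde\xi$, and $w$ and $\tilde w$ have the same Taylor coefficients.*

*Proof.* Constant terms give $\xi=\tilde\xi$. The series $f_j(x)-f_j(\tilde x)$ lies in the ideal generated by the $x_i-\tilde x_i$, so it vanishes in $K$. Applying $F$ to $x_j=\tilde x_j$ therefore gives $w_j(t,x)=\tilde w_j(t,\tilde x)$ in $K$.

The derivation $(e_i,e_i)$ acts on each side as the $i$-th state derivative. The derivation $F-\sum_i(Fx_i)(e_i,e_i)$ acts as $\partial_t$. Apply these repeatedly and take constant terms. ∎

## S2 Nondegenerate models

### Variables, terms and bad jets

Put $n=(N+2)^2$ and fix $D\subseteq\mathcal N$.

The set $\mathcal V$ of *variables* consists of the symbols $x_i$ and $\tilde x_i$, where $\tilde x_i$ is identified with $x_i$ for $i\notin D$. Thus $|\mathcal V|=N+|D|$.

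The *terms* are the symbols $f_j(x)$ and $f_j(\tilde x)$, identified for $j\notin D\cup\partial D$. Their *arguments* are the variables $x_i$, respectively $\tilde x_i$, with $i\in P_j$. There are at most $2N$ terms.

A *jet* $\theta$ assigns to each term $e$ a polynomial $\theta_e$ in its arguments, of degree at most $n$ and without constant term. The Taylor polynomials of $f$ at $\xi$ and $\tilde\xi$ give a jet $\theta(f;\xi,\tilde\xi)$ whenever $\xi_i=\tilde\xi_i$ for $i\notin D$.

A jet over a field containing $\mathbb C$ is *bad* if there are

- sets $B\subseteq M\subseteq\mathcal V$,
- a set $J$ of terms, each having an argument in $M$, and
- a polynomial curve $\chi(s)=(\chi_v(s))_{v\in\mathcal V}$ of degree at most $n$, with $\chi(0)=0$, $\chi_v=0$ for $v\notin M$, $\chi_v'(0)\ne0$ for $v\in M$, and $\chi_v$ linear for $v\in B$,

such that the polynomials $\theta_e(\chi(s))\bmod s^{n+1}$, $e\in J$, satisfy more than $|M\setminus B|$ independent linear relations. Let $\mathfrak B_D$ be the Zariski closure of the set of complex bad jets. We claim that

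$$
\operatorname{codim}\mathfrak B_D>2N. \tag{S3}
$$

Fix $B,M,J$ and put $q=|M\setminus B|$. We may assume $|J|\ge q+1$. For a fixed curve, the linear map from jets to the $|J|\times n$ matrix of coefficients is onto. Indeed, every $e\in J$ has an argument $v\in M$, and $\chi_v,\dots,\chi_v^n$ span $s\mathbb C[s]/(s^{n+1})$.

Matrices of rank at most $|J|-q-1$ have codimension $(q+1)(n-|J|+q+1)$. The curves depend on $|B|+qn$ parameters. The corresponding bad jets therefore have codimension at least

$$
n-(q+1)(|J|-q-1)-|B|\ \ge\ n-N^2-2N\ >\ 2N .
$$

There are finitely many choices of $B,M,J$, which proves (S3).

**Definition 4.** *A model $f$ is **nondegenerate** if*

- *(N1) for all $\xi,\tilde\xi\in\mathbb R^N$, we have $\theta(f;\xi,\tilde\xi)\notin\mathfrak B_D$, where $D=\{i:\xi_i\ne\tilde\xi_i\}$;*
- *(N2) for every node $z$, the determinant $\det(\partial_iL_f^{\,r}x_z)_{0\le r<N,\,i\in\mathcal N}$ is nonzero almost everywhere, where $L_f$ is the Lie derivative.*

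*It is **strongly nondegenerate** if, in addition, it is polynomial and (N1) holds for all complex $\xi,\tilde\xi$.*

### Proof of Theorem 1

Polynomials of degree at most $2n+1$ realize arbitrary Taylor coefficients up to order $n$ at two distinct points. To prescribe them at one point without changing them at the other, multiply a polynomial of degree at most $n$ by the $(n+1)$-st power of an affine function vanishing at the other point only.

Fix $D$. The pairs $(\xi,\tilde\xi)$ that differ exactly on $D$ form a manifold of dimension at most $2N$. For $j\in D\cup\partial D$, their restrictions to $P_j$ differ. Hence $p\mapsto\theta(f^0+p;\xi,\tilde\xi)$ is affine and onto, and $(\xi,\tilde\xi,p)\mapsto\theta$ is a submersion.

By (S3), the real points of $\mathfrak B_D$ form a finite union of manifolds of codimension greater than $2N$. Their preimage has dimension less than $\dim\mathcal P$, so its projection to $\mathcal P$ is a null set. This gives (N1). For $f^0=0$, the same count applies to complex constructible sets and places the exceptional $p$ in a proper algebraic subset.

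For (N2), take a spanning tree directed towards $z$. Consider the linear model with unit weights on this tree and distinct diagonal entries. Each eigenvector is supported on the path from some node to $z$ and is nonzero at $z$. This model is therefore observable from $z$.

At any fixed point, we can choose $p$ so that $f^0+p$ agrees with this linear model to order $N$. The determinant at that point is thus a nonzero polynomial in $p$, and Fubini's theorem gives (N2) for almost every $p$. For $f^0=0$, it suffices to require that the determinant be nonzero at the origin. ∎

### Relations among terms

From now on, let

$$
D=\{i:x_i\ne\tilde x_i\text{ in }K\}.
$$

Every variable has a value in $K$, and every term $e$ has a value $\varphi_e\in K$. The partial derivatives of $f$ give a $K$-valued jet $\theta(f;x,\tilde x)$. We shall assume

$$
\theta(f;x,\tilde x)\text{ is not a }K\text{-point of }\mathfrak B_D. \tag{S4}
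$$

By the Nullstellensatz, a finite system of polynomial equations and inequations over $\mathbb C$ that is solvable in $K$ is solvable in $\mathbb C$. In particular, every bad jet over $K$ is a $K$-point of $\mathfrak B_D$. Condition (S4) holds in two cases.

- **Case (a).** The model is strongly nondegenerate. A failure of (S4) would then give a complex pair violating (N1).
- **Case (b).** The model is nondegenerate, the base point is real, and $D=\{i:\xi_i\ne\tilde\xi_i\}$. Some polynomial vanishing on $\mathfrak B_D$ is then nonzero at $\theta(f;\xi,\tilde\xi)$. Its value at $\theta(f;x,\tilde x)$ has a nonzero constant term, so it is nonzero in $K$.

**Lemma 4.** *Assume (S4). Let $B\subseteq M\subseteq\mathcal V$, and let $J$ be a set of terms, each having an argument in $M$. Let $X\in\mathcal T$ satisfy $Xv\ne0$ on $M$, $Xv\in\mathbb C$ on $B$, and $Xv=0$ for all arguments of these terms outside $M$. Then*
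$$
\dim_K\Big\{c\in K^J:\sum_{e\in J}c_eX^r\varphi_e=0\text{ for }1\le r\le n\Big\}\le|M\setminus B|.
$$

*Proof.* Put $\chi_v(s)=\sum_{r=1}^n(X^rv)s^r/r!$ for $v\in M$, and $\chi_v=0$ otherwise. The components in $B$ are linear. Repeated use of (S2) gives

$$
\sum_{r=1}^n(X^r\varphi_e)\frac{s^r}{r!}\equiv\theta_e(\chi(s))\pmod{s^{n+1}}\qquad(e\in J),
$$

where $\theta=\theta(f;x,\tilde x)$. A larger dimension would make this jet bad. ∎

## S3 The error budget

Assume (S4). Let $S$ and $\tilde S$ be sets of at most $k$ nodes outside which $w$ and $\tilde w$, respectively, depend only on time.

### Stages of propagation

Let $\Delta_0=KG$. Let $\Delta_d$ be the smallest $K$-subspace of $\mathcal T$ that is closed under brackets and contains $\Delta_{d-1}$ and $[F,\Delta_{d-1}]$. These spaces stabilize at a space $\Delta_\infty$. Let $K_d$ be the subfield of $K$ annihilated by $\Delta_d$.

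The derivations annihilating a given element form a subspace closed under brackets. Also, $[F,Y]\varphi=-YF\varphi$ when $Y\varphi=0$. Hence, for $d\ge1$,

$$
\varphi\in K_d\iff\varphi\in K_{d-1}\ \text{ and }\ F\varphi\in K_{d-1}. \tag{S5}
$$

The *equations* are the terms $f_j(x)$ with $j\notin S$ and $f_j(\tilde x)$ with $j\notin\tilde S$. The *head* $v(e)$ of such an equation is $x_j$, respectively $\tilde x_j$. It is one of the arguments of $e$. Since $Fv(e)-\varphi_e$ is a series in $t$ alone,

$$
Fv(e)-\varphi_e\in K_d\quad\text{for all }d. \tag{S6}
$$

We consider three *subsystems*:

- the *first* has the variables $x_i$ and the equations $f_j(x)$, $j\notin S$;
- the *second* has the variables $\tilde x_i$ and the equations $f_j(\tilde x)$, $j\notin\tilde S$;
- the *joint* subsystem is their union.

Fix one of them. A variable is *free* if it is the head of no equation of this subsystem, and *double* if it is the head of two. Let $\nu(V)$ count the free variables in a set $V$.

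Let $V_d$ be the set of variables of the subsystem that are not in $K_d$. These are the variables reached by the probe at stage $d$. Let $E_d$ be the set of its equations with an argument in $V_d$. For $d\ge1$, put $L_d=V_d\setminus V_{d-1}$ and define

$$
\begin{aligned}
q_d&=|L_d|-\operatorname{rank}\big(\Delta_d\to K^{L_d},\ X\mapsto(Xv)_v\big),\\
s_d&=\#\{e\in E_{d-1}:v(e)\notin V_d\},\\
b_d&=\#\{\text{double variables in }V_d\}.
\end{aligned}
$$

These numbers count three kinds of cancellation: dependencies among newly reached variables, equations that fail to pass the probe on, and pairs of different equations that agree.

**Lemma 5.** *For each subsystem and every $d\ge1$,*
$$
q_d+s_d+b_d\le\nu(V_d).
$$

*Proof.* First note that every equation with head in $V_d$ belongs to $E_{d-1}$. If the head lies in $V_{d-1}$, this holds because the head is an argument. If it lies in $L_d$, then (S5) and (S6) give $\varphi_e\notin K_{d-1}$, so some argument lies in $V_{d-1}$ by (S2).

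Put $\pi_d=q_d+s_d+b_d$. For $d\ge0$, consider the $K_d$-vector space

$$
\Lambda_d=\Big\{c\in K_d^{E_d}:\ \sum_ec_e\varphi_e\in K_d,\quad\sum_{e:\,v(e)=v}c_e=0\ \text{ for all }v\in V_d\Big\}.
$$

*Step 1: $\Lambda_0=0$.* We have $Gv=1$ on $V_0$, and $Gv=0$ for the other variables of the subsystem. Apply Lemma 4 with $X=G$, $B=M=V_0$ and $J=E_0$.

*Step 2: $\dim\Lambda_d\le\pi_d$ for $d\ge1$.* Project $\Lambda_d$ to the coordinates in $E_{d-1}$. The conditions on the heads leave one parameter for each double variable in $V_d$, and one for each equation in $E_{d-1}$ with head outside $V_d$. The image therefore has dimension at most $b_d+s_d$.

An element of the kernel is supported on $J=E_d\setminus E_{d-1}$. Each term in $J$ has an argument in $L_d$, and its arguments outside $L_d$ lie in $K_d$.

The functionals $X\mapsto Xv$ on $\Delta_d$, for $v\in L_d$, are all nonzero. Choose $B\subseteq L_d$ indexing a basis of their span, so that $|L_d\setminus B|=q_d$. The values $(Xv)_{v\in B}$ can be prescribed freely. Choosing them in $\mathbb C^B$ outside finitely many proper subspaces gives an $X\in\Delta_d$ with $Xv\ne0$ for all $v\in L_d$.

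Every $c$ in the kernel satisfies $\sum_ec_eX^r\varphi_e=0$ for all $r\ge1$. Vectors in $K_d^J$ that are independent over $K_d$ remain independent over $K$. By Lemma 4 with $M=L_d$, the kernel has dimension at most $q_d$.

*Step 3: dependencies at stage $d$ give relations at stage $d-1$.* The space

$$
\mathcal R=\Big\{c\in K^{L_d}:\sum_vc_vXv=0\ \text{ for all }X\in\Delta_d\Big\}
$$

has dimension $q_d$. Let $Y\in\Delta_{d-1}$, $X\in\Delta_d$ and $c\in\mathcal R$. Since $Yv=0$ on $L_d$ and $[Y,X]\in\Delta_d$,

$$
0=Y\sum_vc_vXv=\sum_v(Yc_v)Xv+\sum_vc_v[Y,X]v=\sum_v(Yc_v)Xv .
$$

Thus $Yc\in\mathcal R$. If $c$ belongs to the reduced echelon basis of $\mathcal R$, then $Yc$ vanishes at every pivot, so $Yc=0$. This basis therefore has entries in $K_{d-1}$.

For $c\in\mathcal R\cap K_{d-1}^{L_d}$ and $Y\in\Delta_{d-1}$, we have $[Y,F]\in\Delta_d$, and so

$$
Y\sum_vc_vFv=\sum_vc_v[Y,F]v=0 .
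$$

We obtain $q_d$ independent vectors $c\in K_{d-1}^{L_d}$ with $\sum_vc_vFv\in K_{d-1}$.

*Step 4: $\dim\Lambda_{d-1}\ge\pi_d-\nu(L_d)$.* We exhibit three families of vectors in $\Lambda_{d-1}$.

1. Take the unit vector of each $e\in E_{d-1}$ with $v(e)\notin V_d$. Here $\varphi_e\in K_{d-1}$ by (S5) and (S6). This gives $s_d$ vectors.
2. For each double variable in $V_d$, take the difference of the unit vectors of its two equations. By (S6), this gives $b_d$ vectors in $\Lambda_{d-1}$.
3. The span of the vectors from Step 3 contains at least $q_d-\nu(L_d)$ independent vectors that vanish on all free variables. Choose one equation for each non-free $v\in L_d$, and place $c_v$ on it. The resulting vectors lie in $\Lambda_{d-1}$ by (S6), since their heads are outside $V_{d-1}$.

The map $c\mapsto\big(\sum_{v(e)=v}c_e\big)_{v\in L_d}$ annihilates the first two families and is injective on the span of the third. The vectors in the first two families have pairwise disjoint supports. Hence all these vectors are independent.

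*Conclusion.* Steps 1 and 4 give $\pi_1\le\nu(L_1)$. Steps 2 and 4 give $\pi_d\le\pi_{d-1}+\nu(L_d)$ for $d\ge2$. Summing proves the lemma. ∎

## S4 Uniqueness of the errors

**Proposition 2.** *Assume (S1) and (S4). If $k=0$, then $D=\varnothing$. If $k\ge1$, the graph is $(m,\kappa)$-unbreakable, (2) holds, and the first system is minimal at $(t_0,\xi)$, then $D$ is a pocket. In that case the map $X\mapsto Xx$ from $\Delta_\infty$ to $K^N$ is onto.*

*Proof.* By (S1), $z\notin D$. Unprimed quantities refer to the joint subsystem. Put

$$
U_d=\{i:x_i\notin K_d\},\qquad \ell_d=|U_d\setminus U_{d-1}|,
$$

and define $\tilde U_d$ and $\tilde\ell_d$ from $\tilde x$ in the same way.

The double variables are the $x_j$ with $j\in\partial D\setminus(S\cup\tilde S)$. The number of free variables is

$$
\nu(\mathcal V)=|S\cap D|+|\tilde S\cap D|+|(S\cap\tilde S)\setminus D|\le2k. \tag{S7}
$$

If $k=0$, Lemma 5 gives $s_d=b_d=0$ for all $d$. From $s_d=0$ we get $\partial U_{d-1}\subseteq U_d$, so eventually $U_d=\mathcal N$. Then $b_d=0$ gives $\partial D=\varnothing$. Since $g$ is strongly connected and $z\notin D$, we conclude that $D=\varnothing$.

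Now let $k\ge1$.

*Step 1: $\dim\Delta_\infty=N$, and every variable is reached.* The space $\Delta_\infty$ contains $G$ and all iterated brackets of $F$ and $G$. A determinant with a nonzero constant term is nonzero in $K$. By (A), the map $X\mapsto Xx$ is therefore onto.

By (S1), $Wx_z=W\tilde x_z$ in $K$ for every word $W$. The left side is a series in $(t,x)$ and the right side is a series in $(t,\tilde x)$. If $X\in\mathcal T$ and $X\tilde x=0$, then (S2) and (O) give $Xx=0$. Thus $X\mapsto X\tilde x$ is injective.

It follows that $\dim\Delta_\infty=N$ and that both maps are isomorphisms. In particular, $V_d=\mathcal V$ for large $d$.

*Step 2: the boundary of $D$ is small.* For large $d$, Lemma 5 gives $|\partial D\setminus(S\cup\tilde S)|\le\nu(\mathcal V)$. With (S7),

$$
|\partial D|\le\nu(\mathcal V)+|(S\cup\tilde S)\setminus D|=|S|+|\tilde S|\le2k. \tag{S8}
$$

*Step 3: a large $D$ needs many cancellations.* The space $\Delta_{d-1}$ annihilates $L_d$. Hence $\dim\Delta_d-\dim\Delta_{d-1}\ge|L_d|-q_d$. Sum over $d\ge1$, using $\dim\Delta_0=1$, $|V_0|\le2$ and $|\mathcal V|=N+|D|$. Step 1 then gives

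$$
|D|\le1+\sum_{d\ge1}q_d. \tag{S9}
$$

*Step 4: cancellations at one stage.* Lemma 5 and (S7) give $q_d\le2k$. Call a set $U$ *wide* if $|\partial U|\ge\kappa$.

Each node of $\partial U_{d-1}\setminus U_d$ either lies in $S$ or has an equation counted by $s_d$. Moreover, $\nu(V_d)\le|S\cap U_d|+|\tilde S|$. By Lemma 5,

$$
|\partial U_{d-1}|\le\ell_d+s_d+|S\setminus U_d|\le\ell_d+2k-q_d .
$$

Let $q_d'$ be the quantity $q_d$ for the first subsystem, whose free variables are the $x_j$ with $j\in S$. The same argument for that subsystem gives

$$
q_d'\le k,\qquad|\partial U_{d-1}|\le\ell_d+k-q_d' .
$$

If $0\le q\le h<\kappa$ and $\ell\ge\kappa-h+q$, then $q\le h\ell/\kappa$. Indeed, $h(\kappa-h+q)-\kappa q=(\kappa-h)(h-q)\ge0$. Therefore

$$
U_{d-1}\text{ wide}\quad\Longrightarrow\quad q_d\le\frac{2k}{\kappa}\ell_d\ \text{ and }\ q_d'\le\frac{k}{\kappa}\ell_d. \tag{S10}
$$

The symmetric statement holds for $\tilde U_{d-1}$.

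Put $\omega_d=k\ell_d/\kappa$ if $U_{d-1}$ is wide, and $\omega_d=\min(2k,\ell_d)$ otherwise. Define $\tilde\omega_d$ likewise. Then

$$
q_d\le\omega_d+\tilde\omega_d. \tag{S11}
$$

To check this, there are three cases.

- If both sets are wide, average the two bounds on $q_d$ from (S10).
- If only one is wide, say $U_{d-1}$, use (S10) together with $q_d\le2k$ and $q_d\le q_d'+\tilde\ell_d$. The last inequality holds because adding a functional raises the number of dependencies by at most one.
- If neither is wide, use $q_d\le\min(2k,\ell_d+\tilde\ell_d)$.

*Step 5: summation.* The stages with wide $U_{d-1}$ contribute at most $kN/\kappa$ to $\sum_d\omega_d$. At every other stage, unbreakability gives $|U_{d-1}|\le m$ or $N-|U_{d-1}|\le m+\kappa-1$.

Among the stages of the first kind, the last contributes at most $2k$, and the earlier ones together contribute at most $m$. The stages of the second kind contribute at most $m+\kappa-1$. Since $2k\le\kappa-1$,

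$$
\sum_d\omega_d\le\frac{kN}{\kappa}+2m+2\kappa-2 .
$$

The same bound holds for $\sum_d\tilde\omega_d$. By (S9) and (S11),

$$
|D|\le\frac{2kN}{\kappa}+4m+4\kappa-3 .
$$

Suppose that $|D|>m$. Then (S8) and unbreakability give $|D|\ge N-m-2k$. The two bounds imply $(1-2k/\kappa)N<5(m+\kappa)$, contrary to (2). Hence $|D|\le m$, and $D$ is a pocket. ∎

### Proof of Theorem 2

Let $D(t)=\{i:x_i(t)\ne\tilde x_i(t)\}$. Call $t_0\in(0,T)$ *regular* if $D(t)$ is constant near $t_0$. Every open subinterval contains a regular time, namely any time at which $|D(t)|$ is maximal on that interval.

At a regular time, Lemma 1 gives $x_i-\tilde x_i\in I$ for $i\notin D(t_0)$. For $i\in D(t_0)$, this series has a nonzero constant term. Thus $D=D(t_0)$, and (S4) holds by Case (b). Proposition 2 applies.

If $k=0$, the states agree at all regular times, and hence everywhere. Equation (1) then gives $w=\tilde w$.

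If $k\ge1$, then $D(t_0)$ is a pocket at every regular time at which the first system is minimal. For $j\notin D\cup\partial D$, we have $x_j=\tilde x_j$ and $f_j(x)=f_j(\tilde x)$ near $t_0$. By (1), the errors at $j$ agree there.

If $m=0$, then $D=\varnothing$. Since $X\mapsto Xx$ is onto and $x=\tilde x$ in $K$, every $(e_i,e_i)$ lies in $\mathcal T$. Lemma 3 gives equality of the Taylor series.

Finally, minimality is an open condition. Every $t$ as in part 2 is therefore a limit of regular times of minimality, and we may take these to have the same pocket. The conclusions pass to the limit by continuity. ∎

## S5 Minimality and sharpness

### Proof of Proposition 1

First let $w=0$. Apply (N1) with $D=\varnothing$, $B=M=\{x_i\}$ and $\chi_{x_i}(s)=s$. It shows that the matrix

$$
\big(\partial_i^rf_j(x)\big)_{j:\,i\in P_j;\ 1\le r\le n} \tag{S12}
$$

has independent rows at every $x$.

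Consider the module over smooth germs generated by $G$ and the iterated brackets of the single system. It is closed under brackets and under $[F,\cdot]$. If it contains $\partial_i$, it contains $\operatorname{ad}_{\partial_i}^rF=\sum_j(\partial_i^rf_j)\partial_j$ for all $r\ge1$. By (S12), it then contains $\partial_j$ for every child $j$ of $i$. Strong connectivity gives (A) everywhere. By (N2), the error-free system is minimal at almost every $x$.

For such an $x$ and any $t$, choose determinants witnessing (O) and (A). With the error $\lambda w$, they become polynomials in $\lambda$ that are nonzero at $\lambda=0$. By Fubini's theorem, the closed set of non-minimal triples $(\lambda,t,x)$ is null.

For fixed $\lambda$ and $t$, the map $x(0)\mapsto x(t)$ is a diffeomorphism between open sets, so preimages of null sets are null. Another application of Fubini's theorem finishes the proof. ∎

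### Proof of Theorem 3

By (S12), $\partial_if_j$ is nonzero on some nonempty open set. Choose a point $x^0$ in this set at which the error-free system is minimal.

For small $c$, the implicit function theorem gives a local diffeomorphism $\Psi_c$ near $x^0$ that changes only coordinate $i$ and satisfies

$$
f_j(\Psi_c(x))+c=f_j(x),\qquad\Psi_0=\mathrm{id}.
$$

Its $i$-th component depends only on the coordinates in $P_j$. Since $a\notin P_j$ and $i\ne z$, the map $\Psi_c$ preserves $G$ and $x_z$.

Split the children of $i$ other than $j$ into sets $S$ and $S'$ with $|S|\le k$ and $|S'|\le k-1$. Put $w_l=f_l\circ\Psi_c-f_l$ for $l\in S$, and $w_l=0$ otherwise. Define $\tilde w$ by

$$
f+\tilde w=(\Psi_c)_*(f+w).
$$

For $l\ne i$, this says $(f_l+\tilde w_l)\circ\Psi_c=f_l+w_l$. Hence $\tilde w_j=c$, and $\tilde w_l=0$ outside $S'\cup\{i,j\}$. Extend the components $w_l$, $l\in S$, and $\tilde w_l$, $l\in S'\cup\{i\}$, to $\mathbb R^N$ by a cutoff. Both errors are then of type $k$.

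For small $c\ne0$, the first system is minimal near $x^0$ by continuity. The second is minimal near $\Psi_c(x^0)$, because the rank conditions are invariant under $\Psi_c$. For a short time, $x(t)$ and $\Psi_c(x(t))$ solve the two systems and have the same output. They differ in coordinate $i$, and $w_j=0\ne c=\tilde w_j$. ∎

## S6 Rational couplings

### Proof of Theorem 4

Take any base point away from the poles at which (S1) holds. Suppose that $X=(e_i,\varepsilon e_i)\in\mathcal T$, where $\varepsilon\in\{0,1\}$.

The entries of $X$ are constant, so $\operatorname{ad}_X^rF\in\mathcal T$ is the vector $(X^rFx,X^rF\tilde x)$ for $r\ge1$. For large $r$, the polynomials $p_j$ and both errors drop out. With $h_{ji}=0$ for non-edges, what remains is the $r$-th derivative at $s=0$ of

$$
H(s)=\Big(\big(h_{ji}(x_i+s)\big)_j,\ \varepsilon\big(h_{ji}(\tilde x_i+s)\big)_j\Big)\in K(s)^{2N}.
$$

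The image of $H$ modulo $\mathcal T$ thus has only finitely many nonzero Taylor coefficients, so it is a polynomial in $s$. Consequently, every coefficient of every principal part of $H$ lies in $\mathcal T$.

Let $Z_i\subset\mathbb C$ be the union of the pole sets of the $h_{ji}$. The poles of the first block of $H$ form the set $Z_i-x_i$. By disjointness, each of them occurs in exactly one component of that block.

If $\varepsilon=0$, it follows that $(e_j,0)\in\mathcal T$ for every child $j$ of $i$. Following a path to $z$ gives $(e_z,0)\in\mathcal T$. This is impossible, because $x_z=\tilde x_z$ in $K$. Hence $\mathcal T$ contains no vector $(e_i,0)$.

Now let $\varepsilon=1$. By what we have just shown, every pole of the first block is also a pole of the second. The nonempty finite sets $Z_i-x_i$ and $Z_i-\tilde x_i$ have the same size, so they are equal. Summing their elements gives $x_i=\tilde x_i$. The two blocks therefore coincide, and their principal parts give $(e_j,e_j)\in\mathcal T$ for every child $j$ of $i$.

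Starting from $G=(e_a,e_a)$, we obtain $(e_i,e_i)\in\mathcal T$ and $x_i=\tilde x_i$ for all $i$. By Lemma 3, the states and the polynomials $w(t_0,\cdot)$ and $\tilde w(t_0,\cdot)$ agree. For two explanations of the same output, this holds at every $t_0\in(0,T)$, and at the endpoints by continuity. ∎

## S7 Stability

### Reduction to finitely many words

We use Lang's theorem [21] in the following form. In a polynomial ring over $\mathbb C$ in countably many indeterminates, a polynomial that vanishes on the common zeros of an ideal has a power in that ideal.

In the settings of Theorem 2, fix $S$ and $\tilde S$; there are finitely many choices. Take as indeterminates $\xi$, $\tilde\xi$ and the Taylor coefficients of $w$ and $\tilde w$ allowed by the error class. In the rational setting, also adjoin the inverses of the denominators at $\xi$ and $\tilde\xi$, with their defining relations. Then $\mu$ and the quantities

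$$
\psi_W=[W(x_z-\tilde x_z)]_0
$$

are polynomials in these indeterminates.

A complex common zero of all $\psi_W$ defines a pair of formal systems satisfying (S1). If $\mu\ne0$ there, then $x=\tilde x$ in $K$. This follows from Proposition 2 and Case (a), or from Section S6, since those arguments are purely formal. Taking constant terms of $x_i-\tilde x_i$ and $F(x_i-\tilde x_i)$ shows that

$$
\mu\,(\xi_i-\tilde\xi_i)\qquad\text{and}\qquad\mu\,\big([w_i]_0-[\tilde w_i]_0\big)
$$

vanish at all common zeros.

By Lang's theorem, a power of each is a finite polynomial combination of the $\psi_W$. Let $\ell$ bound the lengths of the words that occur. Choose $r\ge\ell+1$ so that it also bounds the orders of the Taylor coefficients that occur. Evaluating these identities along two admissible solutions gives, for some integer $M$,

$$
|\mu(t)|\Big(|x(t)-\tilde x(t)|+|w(t,x(t))-\tilde w(t,\tilde x(t))|\Big)\le C\max_{|W|\le\ell}|\psi_W(t)|^{1/M}. \tag{S13}
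$$

### Proof of Theorem 5

For the empty word, $\psi_W=y-\tilde y$. Along the solutions,

$$
\dot\psi_W=\psi_{FW}+u\,\psi_{GW}.
$$

The functions $\psi_W$ with $|W|\le\ell$ are uniformly bounded and uniformly Lipschitz. For $|W|<\ell$, the derivatives $\dot\psi_W$ are therefore uniformly $\alpha$-Hölder.

Let $|W|<\ell$, and suppose that $\|\psi_W\|_\infty\le\epsilon$ with $\epsilon>0$ small. A difference quotient of step $h$ gives $\|\dot\psi_W\|_\infty\le2\epsilon/h+Ch^\alpha$. Choosing $h=\epsilon^{1/(1+\alpha)}$ yields

$$
\|\dot\psi_W\|_\infty\le C\eta,\qquad\eta=\epsilon^{\alpha/(1+\alpha)}.
$$

Given $t$, take a subinterval of length $\eta$ containing it. By $\alpha$-roughness, this interval contains $t_1,t_2$ with $|u(t_1)-u(t_2)|\ge c\eta^\alpha$. The Lipschitz bounds give

$$
\dot\psi_W(t_1)-\dot\psi_W(t_2)=\big(u(t_1)-u(t_2)\big)\psi_{GW}(t)+O(\eta).
$$

Hence $\|\psi_{GW}\|_\infty\le C\eta^{1-\alpha}$. The same bound follows for $\psi_{FW}=\dot\psi_W-u\psi_{GW}$.

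Each additional letter thus multiplies the exponent by $\tau=\alpha(1-\alpha)/(1+\alpha)$. By induction,

$$
\max_{|W|\le\ell}\|\psi_W\|_\infty\le C\,\|y-\tilde y\|_\infty^{\tau^\ell}
$$

when $\|y-\tilde y\|_\infty$ is small. Otherwise the bound holds by uniform boundedness, after increasing $C$. Together with (S13), this proves Theorem 5 with $\gamma=\tau^\ell/M$. ∎
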